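# Markowitz portfolio selection with unbounded risk premia: the critical exponential moment for every correlation structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous-time Markowitz problem with an unbounded market price of risk $\lambda$, over strategies whose wealth has a square-integrable supremum. The verification theorem of Abi Jaber, Miller and Pham assumes that a Riccati BSDE has a solution with a large exponential moment. When $\lambda$ is driven by the factor Brownian motions, we replace these assumptions by a condition on the data alone. For every correlation matrix $C$ we compute a constant $a_*(C)\in[0,\infty]$ in closed form. If $\mathbb E\exp(a\int_0^T|\lambda|^2dt)<\infty$ for some $a>a_*(C)$, the BSDE has a solution whose feedback strategy is admissible and optimal. For each $a<a_*(C)$, some market with these correlations and this moment has no optimal strategy. For arbitrary adapted $\lambda$, given a solution of the BSDE, we show that an exponential moment of order greater than $2$ of the integrated squared feedback coefficient suffices, and that $2$ cannot be lowered. In quadratic Volterra models, under the kernel and correlation assumptions of Abi Jaber, Miller and Pham, we prove their frontier formula with no smallness condition on the risk premium and characterize its attainment.

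## 1. Introduction

With bounded random coefficients, the continuous-time mean-variance problem is solved by a Riccati backward stochastic differential equation (BSDE), see Lim and Zhou (2002) and Lim (2004). Stochastic volatility models, rough or not, usually have an unbounded market price of risk. The BSDE then still suggests a feedback strategy, but that strategy need not be admissible.

Abi Jaber, Miller and Pham (2021), henceforth [AMP], proved a verification theorem for incomplete markets with unbounded coefficients and applied it to multivariate Volterra models. Their Theorem 3.1 requires a solution $(\Gamma,Z^1,Z^2)$ of the BSDE such that
$$
\mathbb E\exp\Big(a\int_0^T\big(|\lambda_t|^2+|Z^1_t|^2+|Z^2_t|^2\big)dt\Big)<\infty \tag{H2}
$$
for a constant $a>84(1+|C|^2)$. This leaves two questions:

(i) Can the existence of the solution and (H2) be replaced by an exponential moment of $\lambda$ alone?

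(ii) How large must the exponent be?

The answers depend on the correlations between the assets and the factors.

**Main contributions.** Let $W$ be the factor noise, $U$ its covariance matrix, and $C$ its matrix of correlations with the asset noise.

- **The critical moment** (Theorem 3.1). For $\lambda$ driven by $W$, with no Markov, affine or Gaussian structure, we find the exact threshold $a_*(C)$ above which an exponential moment of $\int_0^T|\lambda|^2dt$ guarantees an optimal strategy. It is finite if and only if $U-2CC^\top$ is definite on the range of $U$ or is zero. In the complete case $W=B$ it equals $(13+3\sqrt{17})/4$.
- **A sharp form of (H2)** (Theorem 3.2). In the full generality of [AMP], a moment of order $a>2$ of $\int_0^T|\lambda+Z^1+C^\top Z^2|^2dt$ suffices, and no order $a<2$ does. This contains Theorem 3.1 of [AMP].
- **Quadratic Volterra models** (Theorem 4.1). Under the kernel and correlation assumptions of [AMP], their frontier formula holds for risk premia of any size. A spectral condition is necessary and sufficient for its attainment.

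We do not decide the borderline cases $a=a_*(C)$ and $a=2$.

**Outline of the paper.** Section 2 sets up the problem. Section 3 states the two general theorems and compares them with earlier work. Section 4 treats quadratic Volterra models. Appendix A proves the general theorems, using two technical lemmas proved in Appendix B.

**Notations.** We write $\mathcal E$ for the stochastic exponential and $\mathbb S^2$ for the space of continuous adapted processes $X$ with $\mathbb E\sup_{t\le T}|X_t|^2<\infty$. The relation $f\asymp g$ means that $f/g$ lies between two positive deterministic constants.

## 2. Formulation of the problem

Let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfy the usual conditions, with $\mathcal F_0$ trivial, and let $(B,B^\perp)$ be an $\mathbb F$-Brownian motion in $\mathbb R^{d+N}$. The factor noise is
$$
W^k=C_k^\top B+\sqrt{1-|C_k|^2}\,B^{\perp,k},\qquad |C_k|\le1,\quad k=1,\dots,N .
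$$
Let $C\in\mathbb R^{N\times d}$ have rows $C_k^\top$, and put $U=d\langle W\rangle_t/dt=CC^\top+\operatorname{diag}(1-|C_k|^2)$.

The short rate $r$ is deterministic and integrable. The market price of risk $\lambda$ is progressively measurable and $\mathbb R^d$-valued. We set
$$
\Lambda_t=\int_0^t|\lambda_s|^2ds
$$
and assume throughout that $\Lambda_T<\infty$ a.s. and $\mathbb P(\Lambda_T>0)>0$.

**Mean-variance optimization problem.** A progressively measurable $\alpha$ with $\int_0^T|\alpha|^2dt<\infty$ a.s. generates the wealth
$$
dX_t=(r(t)X_t+\alpha_t^\top\lambda_t)\,dt+\alpha_t^\top dB_t,\qquad X_0=x_0 .
$$
As in [AMP], $\alpha$ is admissible if $X\in\mathbb S^2$. The problem is
$$
V(m)=\inf\{\operatorname{Var}(X_T):\ \alpha\text{ admissible},\ \mathbb EX_T=m\}.
$$
The target $m_0=x_0e^{\int_0^Tr}$ is trivially reached without risk.

**The Riccati BSDE.** A *solution* is a triplet $(\Gamma,Z^1,Z^2)$, with $\Gamma$ positive and bounded and $Z^1,Z^2$ a.s. square integrable in time, such that
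$$
d\Gamma_t=\Gamma_t\big[(-2r(t)+|h_t|^2)dt+(Z^1_t)^\top dB_t+(Z^2_t)^\top dW_t\big],\qquad \Gamma_T=1, \tag{2.1}
$$
where $h=\lambda+\zeta$ and $\zeta=Z^1+C^\top Z^2$. (Our $C^\top Z^2$ and $CC^\top$ are written $CZ^2$ and $C^\top C$ in [AMP].) To a solution we attach
$$
H_t=\int_0^t|h_s|^2ds,\qquad \Phi=\mathcal E\Big(-\int_0^\cdot h_s^\top(dB_s+\lambda_sds)\Big).
$$

We say that a solution *solves the Markowitz problem* if $\Gamma_0<e^{2\int_0^Tr}$ and the following holds for every $m$. The feedback
$$
\alpha^*_t=-h_t\big(X^*_t-\xi^*e^{-\int_t^Tr}\big),\qquad \xi^*=\frac{m-\Gamma_0e^{-\int_0^Tr}x_0}{1-\Gamma_0e^{-2\int_0^Tr}}, \tag{2.2}
$$
is admissible, it is the unique optimal strategy, and
$$
V(m)=\Gamma_0\,\frac{\big(x_0-me^{-\int_0^Tr}\big)^2}{1-\Gamma_0e^{-2\int_0^Tr}} . \tag{2.3}
$$

## 3. Sharp verification results

Exponential integrability has been used as a sufficient condition by Shen (2015) in complete markets, by Han and Wong (2021) in the Volterra Heston model, and by [AMP]. Dro and Gnabeyeu (2026) extend the affine Volterra results to models with jumps, again under a restriction on the risk premia. To our knowledge, the optimal exponent has not been identified, even in complete markets.

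A second line of work enlarges the set of strategies. If there is an equivalent martingale measure with square-integrable density, Černý and Kallsen (2007) obtain an optimizer in an $L^2$-closure of the simple strategies. That class does not require the wealth to lie in $\mathbb S^2$. Delbaen et al. (1997) relate closedness of the space of square-integrable gains to a reverse Hölder inequality, which is a uniform conditional bound rather than a moment condition.

With one factor of correlation $\rho$, a power transformation linearizes (2.1), and the role of $1-2\rho^2$ is classical, see Zariphopoulou (2001) and Hobson (2004). For general $C$ no such linearization is available.

| | Market | BSDE solution | Condition bears on | Sharp exponent |
|---|---|---|---|---|
| Lim (2004) | incomplete | constructed | bounded coefficients | – |
| Shen (2015) | complete | constructed | $\lambda$ | no |
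| [AMP], Theorem 3.1 | incomplete | assumed | $\lambda,Z^1,Z^2$ | no |
| Theorem 3.1 below | incomplete, under (R) | constructed | $\lambda$ | yes, for each $C$ |
| Theorem 3.2 below | incomplete | assumed | $h$ | yes |

*Table 1: Verification results for the Markowitz problem.*

Let $\underline\delta\le\bar\delta$ be the minimum and the maximum of $z^\top(U-2CC^\top)z$ over $\{z^\top Uz=1\}$. Both lie in $[-1,1]$. Put
$$
\chi=\begin{cases}
(1-\underline\delta)^2(\bar\delta-\underline\delta)/\underline\delta&\text{if }\underline\delta>0,\\
(\bar\delta-\underline\delta)/|\bar\delta|&\text{if }\bar\delta<0,\\
0&\text{if }\underline\delta=\bar\delta=0 .
\end{cases}
$$
In these three cases, let $p_*$ be the largest root of
$$
\Pi(p)=p^2-(1-2\underline\delta+\chi)\,p-(1-\underline\delta+\chi),
$$
and define
$$
a_*(C)=\frac{p_*(p_*+1)}{p_*+\underline\delta}. \tag{3.1}
$$
In all other cases set $p_*=a_*(C)=\infty$.

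The following assumption expresses that $\lambda$ is driven by $W$.

**(R)** There is a filtration $\mathbb G\subset\mathbb F$ satisfying the usual conditions, for which $\lambda$ and $W$ are progressively measurable, and in which every martingale is a constant plus a stochastic integral against $W$.

It holds whenever $\lambda$ is progressively measurable for the augmented filtration $\mathbb F^W$ of $W$. Our main result is the following.

**Theorem 3.1.** *Fix any correlation matrix $C$.*

*(i) Assume (R) and $\mathbb Ee^{a\Lambda_T}<\infty$ for some $a>a_*(C)$. Then (2.1) has a solution with $Z^1=0$ that solves the Markowitz problem.*

*(ii) Let $0<a<a_*(C)$. There is a continuous $\mathbb F^W$-adapted $\lambda$ with $\mathbb Ee^{a\Lambda_T}<\infty$ such that (2.1) has a solution satisfying $\Gamma_0<e^{2\int_0^Tr}$ and (2.3), but no admissible strategy is optimal for any $m\ne m_0$.*

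The next theorem needs neither (R) nor any restriction on $C$.

**Theorem 3.2.** *(i) Every solution of (2.1) with $\mathbb Ee^{aH_T}<\infty$ for some $a>2$ solves the Markowitz problem.*

*(ii) Let $0<a<2$, $d=N=1$ and $W=B$. There are a continuous $\lambda$ and a solution with $\mathbb Ee^{aH_T}<\infty$ such that no admissible strategy is optimal for any $m\ne m_0$.*

Both theorems are proved in Appendix A.

**Remark 3.3.** Theorem 3.2(i) contains Theorem 3.1 of [AMP]. Indeed $|h|^2\le3(1+|C|^2)(|\lambda|^2+|Z^1|^2+|Z^2|^2)$, so (H2) implies $\mathbb Ee^{28H_T}<\infty$. Under (H2), Novikov's criterion also makes $\Gamma e^{2\int_0^\cdot r-H}$ a martingale, so $\Gamma$ is bounded. The inequality $\Gamma_0<e^{2\int_0^Tr}$, which is assumed there, is here a conclusion.

**Example 3.4.** (i) For one factor with $|C_1|=|\rho|>0$,
$$
a_*=\frac{\big(4\rho^2-1+\sqrt{1+16\rho^4}\big)^2}{8\rho^2}.
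$$
This behaves like $2\rho^2$ as $\rho\to0$. It equals $(3+\sqrt5)/2$ at $\rho^2=1/2$ and $(13+3\sqrt{17})/4\approx6.34$ at $\rho^2=1$. The last value also applies to $W=B$ in any dimension.

(ii) For $C=\operatorname{diag}(\rho_1,\dots,\rho_d)$, the threshold is finite exactly when the $\rho_i^2$ are all below $1/2$, all above $1/2$, or all equal to $1/2$. Thus two factors may each have a finite threshold while no exponential moment suffices for the pair.

(iii) In the two-asset example of [AMP, Section 6], the leverage is $-0.7$ and the stocks have correlation $\rho$. The eigenvalues of $U-2CC^\top$ are $0.02\pm0.49\rho$. Hence $a_*\approx2.55$ for $\rho=0$, and $a_*=\infty$ for $|\rho|\ge2/49$.

## 4. Multivariate quadratic Volterra models

The threshold $a_*(C)$ concerns the worst $\lambda$ for the given correlations. In a specific model more can be said. Following [AMP, Section 5], let $\lambda=\Theta Y$ with
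$$
Y_t=g_0(t)+\int_0^tK(t,s)DY_s\,ds+\int_0^tK(t,s)\eta\,dW_s .
$$
Here $g_0$ is bounded, and $K$ is a Volterra kernel such that $t\mapsto K(t,\cdot)$ is continuous in $L^2$. Then $\lambda$ is Gaussian and (R) holds with $\mathbb G=\mathbb F^W$. Let $\boldsymbol\Sigma$ be the covariance operator of $\lambda$ on $L^2([0,T],\mathbb R^d)$.

Consider the assumptions
$$
\sup_{t\le T}\int_0^T|K(s,t)|^2ds<\infty,\qquad U-2CC^\top\ge0. \tag{4.1}
$$
Under (4.1), Lemma 5.7 of [AMP] gives, for every $\Theta$, an explicit solution $(\Gamma,0,Z^2)$ of (2.1). Its component $Z^2\in L^2(dt\otimes\mathbb P)$ is an affine functional of $W$. The centered processes $h-\mathbb Eh$ and $\lambda-\mathbb E\lambda$ are therefore Wiener integrals of square-integrable Volterra kernels against $(B,B^\perp)$. Let
$$
\mathbf H,\mathbf L:L^2([0,T],\mathbb R^{d+N})\to L^2([0,T],\mathbb R^d)
$$
be the integral operators with these kernels. Write $f^1$ for the first $d$ components of $f$, and define symmetric Hilbert–Schmidt operators $\mathbf A_t$ by
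$$
\langle f,\mathbf A_tf\rangle=-\int_0^t\big[4(\mathbf Hf)^\top(f^1+\mathbf Lf)+2|\mathbf Hf|^2\big](s)\,ds .
$$

**Theorem 4.1.** *(i) If $a_*(C)<\infty$ and $2a_*(C)\|\boldsymbol\Sigma\|_{\rm op}<1$, an optimal strategy exists for every $m$.*

*(ii) Under (4.1), formula (2.3) holds with the explicit solution, whatever the size of $\Theta$.*

*(iii) Under (4.1), for $m\ne m_0$, an optimal strategy exists if and only if, for every $t\le T$, all eigenvalues of $\mathbf A_t$ are less than $1$. It is then given by (2.2) with the explicit solution.*

Parts (ii) and (iii) remove the exponential moment assumption from Theorem 5.9 of [AMP]. Part (i) also covers negative definite $U-2CC^\top$, which that theorem excludes.

*Proof.* (i) For a Gaussian element of a Hilbert space, $\mathbb Ee^{a\Lambda_T}<\infty$ whenever $2a\|\boldsymbol\Sigma\|_{\rm op}<1$. Apply Theorem 3.1(i).

For the other parts we take $r=0$ and use the results of Appendix A.1.

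(ii) Choose a partition $(t_i)$ of $[0,T]$ so fine that
$$
\mathbb E\exp\int_{t_i}^{t_{i+1}}(16|h|^2+2|\lambda|^2)\,dt<\infty\quad\text{for all }i.
$$
This is possible because the covariance operator of the Gaussian process $(h,\lambda)$ has small trace on short intervals. On $[t_i,t_{i+1}]$,
$$
(\Phi_t/\Phi_{t_i})^2\le\mathcal E\Big(-8\int_{t_i}^\cdot h^\top dB\Big)_t^{1/4}\exp\int_{t_i}^{t_{i+1}}(8|h|^2+|\lambda|^2)\,ds .
$$
The supremum of a positive local martingale started at $1$ has all moments of order less than one. By Cauchy–Schwarz, $S_i=\sup_{[t_i,t_{i+1}]}(\Phi/\Phi_{t_i})^2$ is integrable.

Let $X$ be an admissible wealth process that starts at $1$ and is constant after $t_i$. On $E_j=\{\mathbb E[S_i|\mathcal F_{t_i}]\le j\}$, replace it after $t_i$ by $X_{t_i}\Phi_{\cdot\wedge t_{i+1}}/\Phi_{t_i}$. The new process is admissible. Since $\Gamma\le1$ and $\Gamma\Phi^2$ is a supermartingale, it satisfies
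$$
\mathbb E[\Gamma_{t_{i+1}}X_{t_{i+1}}^2]\le\mathbb E[\Gamma_{t_i}X_{t_i}^2]+\mathbb E[X_{t_i}^2\mathbf 1_{E_j^c}].
$$
The last term tends to $0$ as $j\to\infty$. By induction over the partition, $\mathbb EX_T^2$ can be made arbitrarily close to $\Gamma_0$. Lemma A.1(i) gives (2.3).

(iii) The variable $2\log\Phi_t$ is a sum of Wiener chaoses of order at most two, with quadratic part $\frac12\langle\cdot,\mathbf A_t\cdot\rangle$. If $(e_j)$ are the eigenvalues of $\mathbf A_t$, then
$$
2\log\Phi_t=c_t+\sum_j\big(b_j\xi_j+\tfrac12e_j(\xi_j^2-1)\big)
$$
with independent standard normal $\xi_j$. For $q>0$, the moment $\mathbb E\Phi_t^{2q}$ is infinite if some $qe_j\ge1$. Otherwise
$$
\log\mathbb E\Phi_t^{2q}=qc_t+\frac12\sum_j\Big(\frac{q^2b_j^2}{1-qe_j}-\log(1-qe_j)-qe_j\Big). \tag{4.2}
$$
Necessity now follows from the proof of (ii) and Lemma A.1(i).

Conversely, $t\mapsto\log\Phi_t$ is continuous in $L^2(\mathbb P)$. Hence $t\mapsto\mathbf A_t$ is continuous in Hilbert–Schmidt norm, and $c_t^2+\sum b_j^2+\sum e_j^2$ is bounded in $t$. Under the spectral condition, compactness gives $q>1$ with $\sup_{t,j}qe_j<1$. Then (4.2) is bounded in $t$. Hölder's inequality and the equivalence of Gaussian moments give $\mathbb E[\Phi_t^2|\zeta_t|^2]\le c\,\mathbb E|\zeta_t|^2$, which is integrable in $t$. Lemmas A.2 and A.1(ii) conclude. ∎

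## Appendix A. Proof of the verification results

Multiply $X_t$ and $\alpha_t$ by $e^{\int_t^Tr}$, and $\Gamma_t$ by $e^{-2\int_t^Tr}$. This reduces all statements to $r=0$, which we assume from now on.

### A.1. Reduction to the integrability of $\Phi$

Fix a solution of (2.1). Itô's formula gives
$$
d\Phi_t^2=\Phi_t^2\big[(|\zeta_t|^2-|\lambda_t|^2)dt-2h_t^\top dB_t\big]. \tag{A.1}
$$
The relative drift of $\Gamma\Phi^q$ is $|h|^2-qh^\top\lambda+\frac{q(q-1)}2|h|^2-qh^\top\zeta$. Therefore
$$
\Gamma\Phi^q\exp\big(-\tfrac12(q-1)(q-2)H\big)\quad\text{is a local martingale for every }q\in\mathbb R. \tag{A.2}
$$
The case $q=2$ gives $\mathbb E\Phi_T^2\le\Gamma_0$. For $q=0$ the process is bounded, so
$$
\Gamma_te^{-H_t}=\mathbb E[e^{-H_T}|\mathcal F_t]. \tag{A.3}
$$
Thus $\Gamma\le1$. If $\Gamma_0=1$, then $h=0$ and $\Gamma\equiv1$. This forces $\zeta=0$ and then $\lambda=0$, which is excluded. Hence $\Gamma_0<1$.

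Let $\mathcal X$ be the affine space of terminal values of admissible wealth processes started at $1$, and put $\mathcal V=\inf_{X\in\mathcal X}\mathbb EX^2$.

**Lemma A.1.** *(i) We have $\mathcal V\ge\Gamma_0$. If $\mathcal V=\Gamma_0$, then (2.3) holds, and an optimal strategy for some $m\ne x_0$ can exist only if $\Phi\in\mathbb S^2$.*

*(ii) If $\Phi\in\mathbb S^2$, the solution solves the Markowitz problem.*

*Proof.* We complete the square, as in Lim (2004) and [AMP]. For $\xi\in\mathbb R$, the drift of $\Gamma(X-\xi)^2$ is $\Gamma|\alpha+h(X-\xi)|^2$. For admissible $\alpha$, localization with dominated and monotone convergence gives
$$
\mathbb E(X_T-\xi)^2=\Gamma_0(x_0-\xi)^2+\mathbb E\int_0^T\Gamma|\alpha+h(X-\xi)|^2dt .
$$
In particular $\mathcal V\ge\Gamma_0$. If $\mathbb EX_T=m$, the choice $\xi=\xi^*$ gives
$$
\operatorname{Var}(X_T)=\frac{\Gamma_0(x_0-m)^2}{1-\Gamma_0}+\mathbb E\int_0^T\Gamma|\alpha+h(X-\xi^*)|^2dt. \tag{A.4}
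$$

Suppose $\mathcal V=\Gamma_0$. The element $\hat X$ of least norm in the $L^2$-closure of $\mathcal X$ is orthogonal to $\hat X-1$, so $\mathbb E\hat X=\mathbb E\hat X^2=\Gamma_0$. Take $X^j\in\mathcal X$ converging to $\hat X$. The variables
$$
x_0+(m-x_0)\frac{1-X^j}{1-\mathbb EX^j}
$$
are admissible terminal wealths with mean $m$. Their variances tend to the first term on the right of (A.4), which proves (2.3).

By (A.4), an optimal strategy must satisfy (2.2). Its wealth is then $\xi^*+(x_0-\xi^*)\Phi$, and $x_0\ne\xi^*$ when $m\ne x_0$. This proves (i).

If $\Phi\in\mathbb S^2$, then $\Phi_T\in\mathcal X$, so $\mathcal V=\Gamma_0$ and $\hat X=\Phi_T$. The wealth $\xi^*+(x_0-\xi^*)\Phi$ is admissible, with terminal mean $\xi^*+(x_0-\xi^*)\Gamma_0=m$. Now (A.4) proves (ii). ∎

**Lemma A.2.** *If $\sigma\le T$ is a stopping time and $\mathbb E\int_0^\sigma\Phi^2|\zeta|^2dt<\infty$, then $\Phi_{\cdot\wedge\sigma}\in\mathbb S^2$.*

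*Proof.* Localizing (A.1) gives $\mathbb E\int_0^\sigma\Phi^2|\lambda|^2dt\le1+\mathbb E\int_0^\sigma\Phi^2|\zeta|^2dt$. Hence $\mathbb E\int_0^\sigma\Phi^2|h|^2dt<\infty$.

Let $\sigma'\le\sigma$ be a stopping time up to which $\Phi$ is bounded. The Burkholder–Davis–Gundy and Young inequalities give
$$
\mathbb E\sup_{t\le\sigma'}\Phi_t^2\le1+\mathbb E\int_0^\sigma\Phi^2(|\zeta|^2+c|h|^2)\,dt+\tfrac12\,\mathbb E\sup_{t\le\sigma'}\Phi_t^2
$$
with a universal constant $c$. Absorb the last term and let $\sigma'\uparrow\sigma$. ∎

*Proof of Theorem 3.2(i).* Write
$$
\Phi^2=(\Gamma\Phi^3e^{-H})^{2/3}\,(e^H/\Gamma)^{2/3}.
$$
By (A.2), $\Gamma\Phi^3e^{-H}$ is a positive local martingale. So the supremum of the first factor is in $L^s$ for all $s<3/2$.

By (A.3) and Jensen's inequality, $e^{H_t}/\Gamma_t\le\mathbb E[e^{H_T}|\mathcal F_t]$. By Doob's inequality, the supremum of the second factor is in $L^{3a/2}$. Since $3a/2>3$, Hölder's inequality gives $\Phi\in\mathbb S^2$. Apply Lemma A.1(ii). ∎

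### A.2. Two quadratic forms

Replace $W$ by a linear image that is a standard Brownian motion of dimension $n=\operatorname{rank}U$, and transform $C$ accordingly. This changes neither $\mathbb F^W$ nor the class of stochastic integrals. We now have $d\langle W,B\rangle=C\,dt$, and $\underline\delta,\bar\delta$ are the extreme eigenvalues of $\Delta=I_n-2CC^\top$. We take $Z^1=0$ and write $Z=Z^2$, so that $\zeta=C^\top Z$.

For $p>p_0:=\max(0,1-2\underline\delta)$ put
$$
a_p=\frac{p(p+1)}{p+\underline\delta}\ \ge p .
$$
Its derivative has the sign of $p^2+2\underline\delta p+\underline\delta>0$, so $a_p$ increases to $\infty$. If $C\ne0$ and $p_*<\infty$, then $\Pi(p_0)<0$ and $\Pi(1-\underline\delta)<0$. Hence
$$
p_*>p_0,\qquad p_*>1-\underline\delta,\qquad a_*=a_{p_*}. \tag{A.5}
$$

For $(\ell,z,\mu)\in\mathbb R^d\times\mathbb R^n\times\mathbb R^n$, put $\bar h=\ell+C^\top z$ and
$$
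G=|C^\top z|^2-|\ell|^2-2|C\bar h|^2-2\mu^\top C\bar h,\qquad L=\tfrac12|z|^2-\mu^\top z-|\bar h|^2 .
$$
When $(\lambda,Z)=(\ell,z)$ and $W$ moves with velocity $\mu$, these are the growth rates of $\mathbb E[\Phi^2|W]$ and of $1/\Gamma$. Define
$$
Q_0=G-\tfrac12|\mu|^2,\qquad Q_1=G-a_p|\ell|^2-pL,\qquad Q_\gamma=(1-\gamma)Q_0+\gamma Q_1 .
$$
Expanding the square gives
$$
L=Q_0+\tfrac12|z-\mu-2C\bar h|^2. \tag{A.6}
$$

Both halves of Theorem 3.1 rest on the next lemma, proved in Appendix B.1.

**Lemma A.3.** *Let $C\neq0$ and $p>p_0$. There is $\gamma\in[0,1]$ with $Q_\gamma\le0$ everywhere if and only if $p\ge p_*$. Any such $\gamma$ lies in $(0,1)$.*

### A.3. Proof of Theorem 3.1(i)

Take $p=p_*$ if $C\ne0$, and $p=a$ if $C=0$. In both cases $p\le a_p\le a$. Let $M_t=\mathbb E[e^{a\Lambda_T}|\mathcal G_t]$. By (R), $dM=Mu^\top dW$ for some process $u$.

*Step 1: a submartingale.* We have $|C^\top z|^2\le\frac{1-\underline\delta}2|z|^2$ and $\frac p{a_p}+\frac{1-\underline\delta}{p+1}=1$. By Cauchy–Schwarz,
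$$
a_p|\ell|^2-p|\ell+C^\top z|^2+\tfrac{p(p+1)}2|z|^2\ge0. \tag{A.7}
$$
Whenever $\Gamma$ follows the dynamics in (2.1), the left side evaluated at $(\lambda,Z)$ is the relative drift of $\Gamma^{-p}e^{a_p\Lambda}$. Thus $\Gamma^{-p}e^{a\Lambda}$ is a local submartingale.

*Step 2: existence.* We work in $\mathbb G$ and use the localization method of Briand and Hu (2006). For $R=\Lambda-\log\Gamma$, equation (2.1) reads
$$
dR_t=\tfrac12Z_t^\top\Delta Z_t\,dt-Z_t^\top(dW_t+2C\lambda_tdt),\qquad R_T=\Lambda_T. \tag{A.8}
$$
Up to a stopping time at which $\Lambda$ is bounded, $W+2\int C\lambda\,dt$ is a Brownian motion with the representation property under an equivalent measure. On such an interval we use three standard facts about quadratic BSDEs, see Kobylanski (2000) and, for general continuous filtrations, Tevzadze (2008) and Morlais (2009):

- every bounded terminal value gives a unique bounded solution;
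- the solution is nondecreasing in the terminal value;
- if terminal values increase to a bounded limit, the solutions increase to the solution with that terminal value.

Let $\theta_j=\inf\{t:\Lambda_t\ge j\}\wedge T$. Let $R^j$ be the bounded solution on $[0,\theta_j]$ with terminal value $\Lambda_{\theta_j}$, and put $\Gamma^j=e^{\Lambda-R^j}$. This is a bounded submartingale ending at $1$, so $R^j\ge\Lambda$. In particular $R^{j+1}_{\theta_j}\ge R^j_{\theta_j}$, and comparison gives $R^{j+1}\ge R^j$ on $[0,\theta_j]$.

By Step 1, $(\Gamma^j)^{-p}e^{a\Lambda}$ is a bounded submartingale on $[0,\theta_j]$, so it is at most $M$. Since $a\ge p$, we obtain $0\le pR^j\le\log M$.

Let $\sigma_k=\theta_k\wedge\inf\{t:M_t\ge k\}$. On $[0,\sigma_k]$ the sequence $(R^j)_{j\ge k}$ is increasing and uniformly bounded, so its limit follows the dynamics (A.8) there. Almost surely $\sigma_k=T$ for large $k$. Pasting gives a solution of (2.1) with
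$$
0<\Gamma\le1,\qquad \Gamma^pe^{-a\Lambda}M\ge1. \tag{A.9}
$$

*Step 3: admissibility.* If $C=0$, then $\zeta=0$, and Lemmas A.2 and A.1(ii) finish the proof. Otherwise take $\gamma\in(0,1)$ from Lemma A.3 and set
$$
F=\Phi^2\big(\Gamma^pe^{-a\Lambda}M\big)^\gamma,\qquad \mu=p\gamma Z+\gamma u-2Ch .
$$
By (A.9), $F\ge\Phi^2$. By Itô's formula, the relative drift of $F$ is
$$
\begin{aligned}
&|\zeta|^2-|\lambda|^2-2|Ch|^2+p\gamma\big(|h|^2-\tfrac12|Z|^2\big)-a\gamma|\lambda|^2-\tfrac\gamma2|u|^2+\tfrac12|\mu|^2\\
&\qquad=Q_\gamma(\lambda,Z,\mu)-\tfrac\gamma2|\mu-u|^2-\gamma(a-a_*)|\lambda|^2 .
\end{aligned}
$$
Since $Q_\gamma\le0$, every stopping time $\sigma\le T$ satisfies
$$
\mathbb E\Phi_\sigma^2+\gamma(a-a_*)\,\mathbb E\int_0^\sigma\Phi^2|\lambda|^2dt\le F_0 .
$$
Along a localizing sequence for (A.1), the quantity
$$
\mathbb E\int_0^\sigma\Phi^2|\zeta|^2dt=\mathbb E\Phi_\sigma^2-1+\mathbb E\int_0^\sigma\Phi^2|\lambda|^2dt
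$$
therefore stays bounded. Lemmas A.2 and A.1(ii) conclude. ∎

### A.4. Sharpness

The counterexamples have two stages. On each stage $(\lambda,Z)$ points in a fixed direction and only its size is random. The construction is carried out in Appendix B.2.

**Lemma A.4.** *Let $(\ell,z,\mu)$ satisfy $Q_0>0$, and let $G,L$ be evaluated at this point. Let $(\ell',z')$ satisfy*
$$
|C^\top z'|<|\ell'|,\qquad |\ell'+C^\top z'|^2>\tfrac12|z'|^2. \tag{A.10}
$$
*There are a continuous $\mathbb F^W$-adapted process $\kappa\ge0$ with $\kappa_{T/2}=0$ and a solution $(\Gamma,0,Z)$ of (2.1), where*
$$
(\lambda,Z)=\kappa\,(\ell,z)\ \text{ on }[0,T/2],\qquad(\lambda,Z)=\kappa\,(\ell',z')\ \text{ on }[T/2,T].
$$
*With $\tau=\int_0^{T/2}\kappa^2dt$, they satisfy:*

*(a) $\Gamma_{T/2}\asymp e^{-L\tau}$, and $\mathbb Ee^{s\tau}<\infty$ for every $s<G$;*

*(b) $\mathcal V=\Gamma_0$ and $\mathbb E\Phi_{T/2}^2=\infty$.*

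By (b) and Lemma A.1(i), formula (2.3) holds in this market, and no optimal strategy exists for $m\ne x_0$. It remains to choose the directions so that the required moment is finite.

*Proof of Theorem 3.1(ii).* Here $C\neq0$, because $a_*(0)=0$. Choose $p\in(p_0,p_*)$ with $a_p\ge a$.

The lemma of Yuan (1990) states that if two real quadratic forms are nowhere simultaneously positive, then some convex combination of them is nonpositive. By Lemma A.3, there is therefore a point $(\ell,z,\mu)$ at which $Q_0>0$ and $Q_1>0$.

Choose unit vectors $e,f$ with $C^\top e=cf$ and $2c^2=1-\underline\delta$. Put $z'=2ce$ and $\ell'=(p+\underline\delta)f$. Then
$$
C^\top z'=(1-\underline\delta)f,\qquad \ell'+C^\top z'=(p+1)f,\qquad \tfrac12|z'|^2=1-\underline\delta .
$$
So (A.10) follows from $p>p_0$, and equality holds in (A.7) at $(\ell',z')$.

In the market of Lemma A.4, $\Gamma^{-p}e^{a_p\Lambda}$ is thus a positive local martingale on $[T/2,T]$. Hence
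$$
\mathbb Ee^{a_p\Lambda_T}\le\mathbb E\big[\Gamma_{T/2}^{-p}e^{a_p\Lambda_{T/2}}\big]\asymp\mathbb Ee^{(a_p|\ell|^2+pL)\tau}.
$$
This is finite by (a), because $Q_1>0$ means $a_p|\ell|^2+pL<G$. ∎

*Proof of Theorem 3.2(ii).* Here $C=1$. For $0<v<2+\sqrt6$, take $z=1$, $\mu=-v$ and $\ell=(v-2)/3$. Then
$$
G=\frac{(1+v)^2}3>\frac{v^2}2,\qquad \bar h^2+L=v+\tfrac12 .
$$
Apply Lemma A.4 with $(\ell',z')=(1,0)$. We get
$$
H_T=\bar h^2\tau-\log\Gamma_{T/2}\le\text{const}+(v+\tfrac12)\tau .
$$
So $\mathbb Ee^{aH_T}<\infty$ whenever $a<G/(v+\frac12)$. This ratio tends to $2$ as $v\uparrow2+\sqrt6$. ∎

## Appendix B. Proofs of the technical lemmas

### B.1. Proof of Lemma A.3

Write $a=a_p$. The form
$$
Q_0=|C^\top z|^2-|\ell|^2-\tfrac12|\mu+2C\bar h|^2
$$
takes positive values because $C\ne0$. So does $Q_1$, since it is affine in $\mu$ with slope $pz-2C\bar h\not\equiv0$. We may therefore assume $0<\gamma<1$. Put
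$$
b=1-p\gamma,\qquad y=b/\gamma,\qquad J_\delta(y)=y^2+(a-1)y-a\delta ,
$$
so that $\gamma=1/(y+p)$ and $b=y/(y+p)$.

*Reduction to blocks.* Maximize $Q_\gamma$ over $\mu$ and use a singular value decomposition of $C$. A pair of scalar coordinates $(\ell,z)$ with singular value $c$ and $\delta=1-2c^2$ contributes to $-2(1-\gamma)\max_\mu Q_\gamma$ the block
$$
A_1z^2+4c\gamma(\delta-b)\,\ell z+2A_2\ell^2,
$$
where
$$
A_1=(\delta-b)(b-\gamma\delta),\qquad A_2=(1-\gamma)(b+a\gamma)-\gamma(1-\delta).
$$
For $c=0$ the cross term vanishes and $A_2>0$, because $b+a\gamma\ge1$. Hence unpaired coordinates of $\ell$ impose no condition, and unpaired coordinates of $z$ impose the same condition as a block with $\delta=1$. So $Q_\gamma\le0$ if and only if the block is nonnegative for every eigenvalue $\delta$ of $\Delta$.

The condition $A_1\ge0$ says that $b$ lies between $\gamma\delta$ and $\delta$. It forces all eigenvalues to have the strict sign of $b$ if $b\neq0$, and to vanish if $b=0$. This proves the lemma when $p_*=\infty$.

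Now let $b\ne0$ and $A_1\ge0$. We claim that the block is nonnegative if and only if $bJ_\delta(y)\ge0$. Half its determinant equals
$$
A_1A_2-(1-\delta)\gamma^2(\delta-b)^2=(1-\gamma)\gamma^2(\delta-b)J_\delta(y).
$$
There are three possibilities.

- If $A_1>0$, then $\delta-b$ has the sign of $b$, and the claim follows.
- If $b=\delta$, the block is $2A_2\ell^2$ and $\gamma^2J_\delta(y)=bA_2$.
- If $b=\gamma\delta$, then $bJ_\delta(y)=\gamma\delta^2(\delta-1)$. Both conditions then hold exactly when $\delta=1$.

This proves the claim.

*Case $\underline\delta>0$.* Put $k=\underline\delta/(1-\underline\delta)$. The conditions become
$$
\bar\delta\le y\le kp,\qquad J_{\bar\delta}(y)\ge0 .
$$
Since $J_{\bar\delta}(0)<0$ and $J_{\bar\delta}(\bar\delta)\le0$, the positive root $y_+$ of $J_{\bar\delta}$ is at least $\bar\delta$. The conditions reduce to $y_+\le y\le kp$. This interval is nonempty exactly when
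$$
0\le J_{\bar\delta}(kp)=\frac{p\,\underline\delta}{(p+\underline\delta)(1-\underline\delta)^2}\,\Pi(p),
$$
that is, when $p\ge p_*$. In that case $y=kp$ corresponds to $\gamma=(1-\underline\delta)/p$, which lies in $(0,1)$ by (A.5).

*Case $\bar\delta<0$.* Put $k=\bar\delta/(1-\bar\delta)>-1$. The conditions become
$$
kp\le y\le\underline\delta,\qquad J_{\underline\delta}(y)\le0 .
$$
The roots of $J_{\underline\delta}$ are $-p$ and $y_1=\underline\delta(p+1)/(p+\underline\delta)<\underline\delta$. Since $kp>-p$, the conditions reduce to $kp\le y\le y_1$. This interval is nonempty exactly when
$$
p(p+\underline\delta)\ge(1+\chi-\underline\delta)(p+1),
$$
which is again $\Pi(p)\ge0$. In that case $y=kp$ corresponds to $\gamma=(1-\bar\delta)/p$, which lies in $(0,1)$ by (A.5).

*Case $\Delta=0$.* Here $b=0$, $\gamma=1/p$ and $a=p+1$, with $p>p_0=1$. The only remaining condition is $A_2\ge0$. It reads $p^2-p-1\ge0$, that is, $p\ge p_*$. ∎

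### B.2. Proof of Lemma A.4

*Step 1: running a Brownian motion to its exit within a given period.* Let $O$ be an open ball, $w$ a standard Brownian motion and $\nu$ a constant vector. Given $t_0<t_1$, choose a continuous $\varphi$ on $[t_0,t_1)$ with $\varphi(t_0)=0$, $\varphi>0$ on $(t_0,t_1)$ and $\int_{t_0}^{t_1}\varphi^2=\infty$. Starting in $O$ at time $t_0$, solve
$$
d\beta_t=\kappa_t\,dw_t+\nu\kappa_t^2\,dt,\qquad\kappa_t=\varphi(t)\operatorname{dist}(\beta_t,\partial O)^{1/4}.
$$
The coefficients are locally Lipschitz in $O$, so there is a strong solution up to the exit time. In the clock $\int\kappa^2dt$, the process $\beta$ is a Brownian motion $\tilde\beta$ with drift $\nu$.

Before the exit,
$$
\int_{t_0}^t\varphi^2ds\le\int_0^{\tilde\tau}\operatorname{dist}(\tilde\beta_s,\partial O)^{-1/2}ds,
$$
where $\tilde\tau<\infty$ is the exit time of $\tilde\beta$. The right side is a.s. finite by the occupation times formula, since $x^{-1/2}$ is integrable at $0$. So $\beta$ reaches $\partial O$ strictly before $t_1$. Setting $\kappa=0$ afterwards makes $\kappa$ continuous on $[t_0,t_1]$ and zero at both ends.

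The same argument applies to a half-line when the drift points to its endpoint.

*Step 2: the first stage.* Apply Step 1 on $[0,T/2]$ with $w=W$, $\nu=-\mu$, $\beta_0=0$, and $O$ the centered ball of radius $\varrho$. Put $\tau_t=\int_0^t\kappa^2ds$, so that $\tau=\tau_{T/2}$.

Let $\epsilon_n>0$ be the first Dirichlet eigenvalue of minus one half of the Laplacian on the unit ball. Girsanov's theorem and the standard exit time asymptotics give
$$
\mathbb P(\tau>k)\asymp\exp\big(-(\tfrac12|\mu|^2+\epsilon_n/\varrho^2)k\big),\qquad k\ge0 .
$$
Choose $\varrho^2=\epsilon_n/Q_0$. Then
$$
\mathbb P(\tau>k)\asymp e^{-Gk},\qquad G>0. \tag{B.1}
$$

On $[0,T/2]$ define
$$
\Gamma_t=\exp\big(-1-\varrho|z|+z^\top\beta_t-L\tau_t\big).
$$
This process has the dynamics in (2.1). It stays below $1$, because $L>0$ by (A.6). Property (a) follows.

*Step 3: the second stage.* On $[T/2,T]$ let
$$
d\log\Gamma=\big(|\ell'+C^\top z'|^2-\tfrac12|z'|^2\big)\kappa^2dt+\kappa\,z'^\top dW .
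$$
The drift coefficient is positive by (A.10). If $z'\ne0$, choose $\kappa$ by applying Step 1 to $\log\Gamma/|z'|$ on $(-\infty,0)$. If $z'=0$, take a continuous deterministic profile vanishing at both ends, and scale it so that $|\ell'|^2\int_{T/2}^T\kappa^2dt=-\log\Gamma_{T/2}$.

In both cases $0<\Gamma\le1$ and $\Gamma_T=1$, so we have a solution of (2.1). Also $\Lambda_T>0$, since $\Gamma_{T/2}<1$ and $\ell'\ne0$.

*Step 4: the wealth is not square integrable.* The process $B-C^\top W$ is independent of $W$ and has covariance matrix $I_d-C^\top C$. Integrating it out in (A.1) gives, for every $\mathbb F^W$-stopping time $\sigma\le T/2$,
$$
\mathbb E[\Phi_\sigma^2\,|\,\mathcal F^W_T]=\exp\big(-2(C\bar h)^\top\beta_\sigma+G\tau_\sigma\big)\asymp e^{G\tau_\sigma}. \tag{B.2}
$$
By (B.1), $\mathbb Ee^{G\tau}=\infty$. Hence $\mathbb E\Phi_{T/2}^2=\infty$.

*Step 5: the value is $\Gamma_0$.* On $\{\tau>k\}$, let $\sigma_k<T/2$ be the first time at which $\tau_t$ exceeds $k$. On $\{\tau\le k\}$, let $\sigma_k=T$.

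Up to $\sigma_k\wedge T/2$ the processes $H$ and $\Lambda$ are bounded, so the supremum of $\Phi$ up to that time has all moments. On $[T/2,T]$, (A.10) gives $|\lambda|^2-|\zeta|^2\ge\varepsilon|\zeta|^2$ for some $\varepsilon>0$. By (A.1),
$$
\mathbb E\Big[\int_{T/2}^T\Phi^2|\zeta|^2dt\,\Big|\,\mathcal F_{T/2}\Big]\le\Phi_{T/2}^2/\varepsilon .
$$
Lemma A.2 now shows that $\Phi_{\sigma_k}\in\mathcal X$.

By (B.1) and (B.2), the second moments
$$
\mathbb E\Phi_{\sigma_k}^2\le\mathbb E\Phi_T^2+c\,e^{Gk}\,\mathbb P(\tau>k)
$$
are bounded in $k$. This is where the exact choice of $\varrho$ is needed. Since $\Phi_{\sigma_k}\to\Phi_T$ a.s., the convergence also holds weakly in $L^2$. As $\mathcal X$ is convex, $\Phi_T$ lies in its norm closure. Therefore $\mathcal V\le\mathbb E\Phi_T^2\le\Gamma_0$, and Lemma A.1(i) gives equality. ∎
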